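# Optimal Coverage Accuracy of One-step and Multi-step Prediction Intervals for Deep Compositional Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pertinent prediction intervals aim to improve coverage by accounting for the variability of the fitted model. We determine how much improvement is possible for non-linear autoregressions whose mean function is a deep composition, the setting in which neural networks avoid the curse of dimensionality. Coverage is conditional on the current state of the series. We give an explicit exponent $\gamma$ such that the best dimension-free coverage error is $n^{-2\gamma}$ one step ahead and $n^{-\gamma}$ at every longer horizon, up to arbitrarily small powers of $n$. The exponent $\gamma$ exceeds the minimax estimation exponent exactly when all components are smoother than Lipschitz. The multi-step rate is attained by a forward bootstrap that absorbs the estimation noise into the simulated innovations. The innovation law is unknown, and no limiting distribution is assumed for the estimator. The lower bounds hold for every asymptotically valid interval.

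***Keywords:*** Forecasting, Forward bootstrap, Conditional coverage, Deep neural networks, Minimax rates

***2020 Mathematics Subject Classification codes:*** 62G15, 62G20, 62M20

## 1 Introduction

A forecast of a time series has two sources of error: future innovations and estimation of the model. A naive quantile prediction interval (QPI) accounts only for the first. In regular parametric models, the resulting loss of coverage can be reduced by bootstrap calibration (Beran, 1990).

For autoregressions, Pan and Politis (2016) introduced the pertinent prediction interval (PPI), which reproduces both sources of error by a forward bootstrap. Wu and Politis (2024) treated multi-step prediction in non-linear models. Wu (2026) combined this method with ReLU deep neural networks (DNN), and reported that the PPI covers better than the QPI and withstands a growing number of lags. The theory in that paper concerns consistency, and pertinence rests on an assumed limit law for the DNN estimator. It leaves open how accurate the coverage can be when there are many lags.

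The standard explanation for the success of DNN in high dimension is compositional structure. Suppose each component has smoothness $r$ and $k$ arguments, and let $\rho$ be the largest ratio $k/r$. The minimax estimation rate is then $n^{-1/(2+\rho)}$ up to logarithms, whatever the input dimension. See Bauer and Kohler (2019), Schmidt-Hieber (2020), Kohler and Langer (2021) and, for time series, Kurisu et al. (2025). Recent coverage bounds for DNN intervals are of the order of the estimation error (Isaev et al., 2026; Huang, 2026). Over Hölder classes this order is unavoidable when the whole training sample is held fixed (Ohn, 2026). Pertinence, however, concerns coverage given the current state, with the training sample allowed to vary (Wang and Politis, 2021). For that criterion, estimation noise need not be an obstacle.

We find the optimal dimension-free exponent for this criterion at every horizon. There are two main conclusions. Coverage can be polynomially more accurate than the estimation rate, however many lags there are. Also, the usual cancellation between the two tails of an interval (Hall, 1992) doubles the exponent one step ahead, but no valid interval keeps this gain at two or more steps.

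Several ideas in the proofs have earlier sources. Baraud and Birgé (2014) approximated composite functions by families of linear spaces, and our refinement of such families resembles the paralinearization of Bony (1981). The $\sqrt D$ fluctuation of a quadratic form in dimension $D$ is the basis of nonparametric testing (Baraud, 2002). That sampling can be easier than learning was shown by Axelrod et al. (2020). We also use deconvolution by differential operators (Carroll and Hall, 2004), calibration by ranks (Vovk et al., 2005), and a leave-one-out analysis of ridge regression (Mourtada and Rosasco, 2022). The lower bound is related to the bias bounds of Derumigny and Schmidt-Hieber (2023). It hides a phase in the way Maurer (1992) hides a key.

Section 2 introduces the function class and the network features. Section 3 states the main theorem and constructs the intervals. Section 4 discusses the scope of the results. All proofs are in the Appendix.

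## 2 Compositional Functions and Network Features

For $r\ge1$, we write $\|g\|_{C^r}\le R$ if the derivatives of $g$ of orders $0,\dots,\lceil r\rceil-1$ are bounded by $R$, and those of the highest order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $R$.

**Definition 1.** Let $\mathcal P$ be a finite set of pairs $(r,k)\in[1,\infty)\times\mathbb N$, and let $R\ge1$. The class $\mathcal F=\mathcal F(\mathcal P,d,q,R)$ consists of the functions on $\mathbb R^d$ of the form
$$
f(x)=\sum_{\nu=1}^q c_\nu z_\nu,\qquad z_\nu=g_\nu(v_\nu),\qquad v_\nu=A_\nu(x,z_1,\dots,z_{\nu-1})^{\mathsf T}.
$$
Each node $\nu$ has a type $(r,k)\in\mathcal P$, with $g_\nu:\mathbb R^k\to\mathbb R$ and $\|g_\nu\|_{C^r}\le R$. The numbers $c_\nu$ and the entries of the matrices $A_\nu$ lie in $[-R,R]$.

The following exponents depend only on $\mathcal P$:
$$
\rho=\max_{(r,k)\in\mathcal P}\frac kr,\qquad
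\kappa=\max_{(r,k)\in\mathcal P}\frac{\max(k,\rho)+\rho}{2r},\qquad
\gamma=\min\Big\{\frac1\rho,\frac1{2+\kappa}\Big\}. \tag{1}
$$
We have $\rho/2\le\kappa\le\rho$, and $\kappa=\rho$ if and only if some pair has $r=1$. Hence $1/(2+\rho)\le\gamma<1/2$, and the first inequality is strict exactly when all $r>1$.

Fix a small $\eta>0$ and put
$$
\ell=\log n,\quad \delta=n^{-\gamma},\quad m=\lfloor n^{1-2\eta}\rfloor,\quad M=\lceil n^\eta\rceil,\quad T=n^{3\eta},\quad S=\lceil1/\eta\rceil+2 .
$$
We write $a\lesssim b$ if $a\le C'n^{C\eta}b$ for large $n$, where neither constant depends on $n$ or $f$, and the exponent $C$ does not depend on $\eta$. Elsewhere, $c$ and $C$ are positive constants independent of $n$ and $f$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The Euclidean norm is $|\cdot|$.

**Definition 2.** A *library* is a finite family of maps $\Phi_\theta:\mathbb R^d\to\mathbb R^D$ with $D\le n^2$ and $\sup_x|\Phi_\theta(x)|_1\le n^{-\eta}$. Its coordinates are divided into $I\le n$ ordered groups of sizes $D_1,\dots,D_I$. Let $N_i$ be the number of distinct maps formed by the first $i$ groups, and set
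$$
\lambda_i=\log(nN_i),\qquad \mathcal C=\sum_{i=1}^I\big(\sqrt{D_i\lambda_i}+\lambda_i\big).
$$
The library has *accuracy* $\delta'$ if $\mathcal C\lesssim m\delta'^2$ and every $f\in\mathcal F$ admits $\theta$ and $\beta$ with $|\beta|_\infty\le T/2$ and
$$
\sup_{|x|_\infty\le\ell}|f(x)-\beta^{\mathsf T}\Phi_\theta(x)|^2+|\beta|^2/m\lesssim\delta'^2 .
$$

**Lemma 2.1.** *There is a library with accuracy $\delta$. There is also a library with $D=1$ and accuracy $n^{-1/(2+\rho)}$.*

**Remark 1 (ReLU features).** The features in the proof are truncated spline networks and their derivatives with respect to weights. They are computed by additions, multiplications and the ReLU function. The multiplication networks of Yarotsky (2017) therefore allow each feature to be replaced by a ReLU network to within $n^{-10}$. The estimator below can thus be taken to be a ReLU network with a refitted last layer.

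## 3 Prediction Intervals and Their Optimal Coverage Accuracy

We observe $Y_1,\dots,Y_n$ from the stationary series
$$
Y_t=f(X_{t-1})+\epsilon_t,\qquad X_t=(Y_t,\dots,Y_{t-d+1}),
$$
under two assumptions:

- **A1.** $f\in\mathcal F(\mathcal P,d,q,R)$.
- **A2.** The $\epsilon_t$ are i.i.d., centered and sub-Gaussian. They have a positive, infinitely differentiable density $p$ with $\int|p^{(i)}/p|^s\,p<\infty$ for all $i,s\ge1$.

Centered finite mixtures of normal laws satisfy A2. Since $|f|\le qR^2$, the $d$-step transition density of $X_t$ is bounded below on the unit cube. By Doeblin's theorem, the chain converges geometrically to its stationary law $\pi$, uniformly in $f$ and in the starting point.

**Definition 3.** Let $\mathcal I_n=[L,U]$ be an interval for $Y_{n+j}$, and let $\mathcal D_n$ consist of the data and any randomization used to compute it. The interval is *asymptotically valid* if
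$$
\sup_{f\in\mathcal F}\mathbb E\big|\mathbb P(Y_{n+j}\in\mathcal I_n\mid\mathcal D_n)-(1-\alpha)\big|\to0 .
$$
Its *coverage error* is
$$
\operatorname{Err}(\mathcal I_n)=\sup_{f\in\mathcal F}\mathbb E\big|\mathbb P(Y_{n+j}\in\mathcal I_n\mid X_n)-(1-\alpha)\big|.
$$

Validity excludes rules that merely randomize between a point and the whole line. In the coverage error, overcoverage at one state cannot offset undercoverage at another.

**Theorem 3.1.** *Fix $\mathcal P$, $R$, $\alpha\in(0,1/2)$, a horizon $j\ge1$ and $\varepsilon>0$. Put*
$$
\gamma_1=2\gamma,\qquad \gamma_j=\gamma\quad\text{for }j\ge2 .
$$

*(i) For all $d$ and $q$ there is an interval, constructed without knowledge of $f$ or $p$, with the following property. For every $p$ satisfying A2, and symmetric if $j=1$, it is asymptotically valid and*
$$
\operatorname{Err}(\mathcal I_n)=O(n^{-\gamma_j+\varepsilon}).
$$

*(ii) Let the innovations be standard normal. There is $d_0=d_0(\mathcal P,j,\varepsilon)$ such that, if $d,q\ge d_0$, every asymptotically valid interval satisfies*
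$$
\operatorname{Err}(\mathcal I_n)\ge n^{-\gamma_j-\varepsilon}\quad\text{for all large }n.
$$

Thus $\gamma_j$ is the supremum of the exponents attainable for all $d$ and $q$. The table gives examples with one node type.

| $(r,k)$ | Estimation | Coverage, $j\ge2$ | Coverage, $j=1$ |
|---|---|---|---|
| $(1,1)$ | $1/3$ | $1/3$ | $2/3$ |
| $(2,1)$ | $2/5$ | $8/19$ | $16/19$ |
| $(2,4)$ | $1/4$ | $2/7$ | $4/7$ |
| $(2,20)$ | $1/12$ | $1/10$ | $1/5$ |

**Remark 2 (Comparison with the QPI).** For normal innovations, consider the one-step QPI centered at any estimator $\hat f(X_n)$ and using the exact innovation quantiles. Its undercoverage is of order $\mathbb E\min\{1,(\hat f-f)^2(X_n)\}$, so it is tied to the squared estimation error. The rate $n^{-2\gamma}$ improves on the corresponding benchmark $n^{-2/(2+\rho)}$ whenever all $r>1$.

### 3.1 A point estimator with small bias

Keep pairs $(X_{t-1},Y_t)$ at times at least $\ell^2$ apart from each other and from time $n$. By geometric convergence, these pairs and $(X_n,Y_{n+1})$ can be coupled with independent pairs, except with negligible probability. We treat them as independent in all upper bounds. Divide the retained pairs into *blocks* of size $m$. There are of order $n^{2\eta}/\ell^2$ blocks, and we use $O(M)$ of them.

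Given a library and a block with responses $\mathbf Y$, let $\mathbf\Phi_\theta$ be the $m\times D$ feature matrix. Define
$$
W_\theta=(\mathbf\Phi_\theta^{\mathsf T}\mathbf\Phi_\theta+\mathrm{Id})^{-1}\mathbf\Phi_\theta^{\mathsf T},\qquad
H_\theta=\mathbf\Phi_\theta W_\theta,\qquad
Q_\theta(\mathbf y,\beta)=|\mathbf y-\mathbf\Phi_\theta\beta|^2+|\beta|^2 .
$$
On one block, select the features by
$$
\hat\theta\in\operatorname*{argmin}_\theta\ \frac{\min_{|\beta|_\infty\le T}Q_\theta(\mathbf Y,\beta)}{m-\operatorname{tr}H_\theta}. \tag{2}
$$
This criterion estimates the innovation variance plus the squared approximation error. It does not penalize the variance of the fit. A *refit* is the ridge estimator $\hat f(x)=\Phi_{\hat\theta}(x)^{\mathsf T}W_{\hat\theta}\mathbf Y$ computed on a fresh block.

**Lemma 3.2.** *Assume A1 and A2, and let the library have accuracy $\delta'\ge n^{-1/2}$. A refit has the form*
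$$
\hat f(x)=f(x)+b(x)+\sum_{i=1}^m w_i(x)\epsilon_i ,
$$
*where the $\epsilon_i$ are the innovations of its block and $w(x)=W_{\hat\theta}^{\mathsf T}\Phi_{\hat\theta}(x)$ is known. The functions $b$ and $w$ are independent of these innovations, and*
$$
\sup_x|w(x)|\le n^{-\eta},\qquad \mathbb E\!\int b^2\,d\pi\lesssim\delta'^2,\qquad \mathbb E\!\int|w|^2d\pi\le 2D/m .
$$

From now on, refits use the library of accuracy $\delta$ unless stated otherwise.

### 3.2 Multi-step prediction interval

A forward bootstrap step from $\hat f$ already contains the noise $\sum_iw_i\epsilon_i$. We reduce the simulated innovation so that the sum of the two has nearly the true innovation law.

To estimate that law, take a refit from the library with $D=1$ and truncate it to $[-qR^2,qR^2]$. Add its mean residual on a fresh block, truncated to $[-2qR^2,2qR^2]$, and call the result $\tilde f$. From the residuals of $\tilde f$ on another fresh block, compute the sample cumulants $\hat\chi_2,\dots,\hat\chi_{S-1}$ and a kernel density estimator $\hat p$. Use bandwidth $n^{-\eta/S}$ and a smooth, compactly supported kernel of order at least $S/\eta$.

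For a weight vector $w$, let $\sum_{i<S}\hat c_it^i$ be the Taylor polynomial of
$$
\exp\Big\{-\sum_{i=2}^{S-1}\frac{\hat\chi_i(-t)^i}{i!}\sum_lw_l^i\Big\},\qquad\text{and put}\quad \hat p_w=\sum_{i<S}\hat c_i\,\hat p^{(i)}. \tag{3}
$$

**Algorithm 1 (Multi-step interval).**

1. Generate $M$ paths, each starting from $X_n^*=X_n$. For each path and each $t=n+1,\dots,n+j$:
   - Take a fresh refit $\hat f$, with weights $w=w(X^*_{t-1})$.
   - Draw $\epsilon_t^*$ from the density proportional to $\max(\hat p_w,0)$.
   - Set $Y_t^*=\hat f(X^*_{t-1})+\epsilon_t^*$.
2. Draw $V$ uniformly from $[0,1]$ and put $K=\lfloor(M+1)\alpha/2+V\rfloor$.
3. Return the interval from the $K$-th smallest to the $K$-th largest value of $Y^*_{n+j}$.

**Theorem 3.3.** *Assume A1 and A2. The joint law of $X_n$ and the $M$ bootstrap paths is within total variation distance $\lesssim\delta$ of the joint law of $X_n$ and $M$ conditionally independent true continuations. Consequently, the interval of Algorithm 1 is asymptotically valid and $\operatorname{Err}(\mathcal I_n)\lesssim\delta$.*

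**Remark 3.** The first assertion concerns whole paths. It gives the same accuracy for one-sided bounds, and for any continuously distributed statistic of the future path, such as its maximum. The features are never reselected within the bootstrap.

### 3.3 One-step prediction interval

The target $\delta^2$ can be much smaller than $n^{-1/2}$, so we avoid estimating $p$. Instead, we add small multiples of observed residuals to the forecast, making its error law nearly the same at every state.

Put $v=n^{-\eta/2}$. To form an *equalized forecast* at $x$, take fresh refits $\hat f_0,\dots,\hat f_S$ and fresh pairs $(x_s,y_s)$, $1\le s\le S$. Let $w_0$ be the weights of $\hat f_0$ at $x$, and $w_s$ those of $\hat f_s$ at $x_s$. Choose $t_s>0$, with $t_s^2/v^2$ near $s$, so that
$$
\sum_lw_{0,l}^{2i}+\sum_{s=1}^St_s^{2i}\Big(1+\sum_lw_{s,l}^{2i}\Big)=v^{2i}\sum_{s=1}^Ss^i,\qquad i=1,\dots,S. \tag{4}
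$$
The forecast is $\hat f_0(x)+\sum_st_s\{y_s-\hat f_s(x_s)\}$.

**Algorithm 2 (One-step interval).**

1. Compute an equalized forecast $\hat Y_{n+1}$ at $X_n$.
2. For each of $M$ fresh pairs, compute a new equalized forecast and record its absolute error.
3. Draw $V$ uniformly from $[0,1]$. Let $\hat q$ be the $\lfloor(M+1)(1-\alpha)+V\rfloor$-th smallest recorded error.
4. Return $[\hat Y_{n+1}-\hat q,\ \hat Y_{n+1}+\hat q]$.

**Theorem 3.4.** *Assume A1 and A2, with $p$ symmetric. For large $n$, system (4) has a solution as described. The interval of Algorithm 2 is asymptotically valid and $\operatorname{Err}(\mathcal I_n)\lesssim\delta^2$.*

## 4 Discussion

Theorem 3.1 quantifies what can be gained by accounting for estimation variability in deep autoregressions. The gain survives any fixed number of lags, and its size depends on whether the horizon is one step or more. The lower bound applies in particular to the PPI of Wu (2026) whenever that interval is valid. We do not claim that this PPI attains the bound.

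The results identify exponents, not logarithmic factors, and the lower bound requires $d$ and $q$ to be large. The constructions use the parameters of the class, and the search in (2) is not computationally efficient. They are designed for coverage, and their endpoints may converge slowly. Practical versions, and the one-step rate for asymmetric innovations, remain open.

## References

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47.

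Beran, R. (1990). Calibrating prediction regions. *J. Amer. Statist. Assoc.* 85.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. Éc. Norm. Supér.* 14.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.

Carroll, R. J. and Hall, P. (2004). Low order approximations in deconvolution and regression with errors in variables. *J. R. Stat. Soc. B* 66.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Huang, H.-H. (2026). Deep negative binomial autoregression for sparse spatio-temporal counts: estimation and predictive distribution bounds. arXiv:2611.29207.

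Isaev, R., Conrad, A., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.

Kurisu, D., Fukami, R. and Koike, Y. (2025). Adaptive deep learning for nonlinear time series models. *Bernoulli* 31.

Maurer, U. (1992). Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology* 5.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *J. Statist. Plann. Inference* 177.

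Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, Y. and Politis, D. N. (2021). Model-free bootstrap and conformal prediction in regression: conditionality, conjecture testing, and pertinent prediction intervals. arXiv:2109.12156.

Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.

Wu, K. and Politis, D. N. (2024). Bootstrap prediction inference of nonlinear autoregressive models. *J. Time Series Anal.* 45.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## Appendix: Proof

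We use four standard inequalities; see Rudelson and Vershynin (2013) for the first and Boucheron et al. (2013) for the next two.

- **Hanson–Wright.** If $\epsilon$ has i.i.d. centered sub-Gaussian coordinates with variance $\sigma^2$, then $|\epsilon^{\mathsf T}A\epsilon-\sigma^2\operatorname{tr}A|\le C(\|A\|_F\sqrt\lambda+\|A\|_{\rm op}\lambda)$ with probability at least $1-2e^{-\lambda}$.
- **Talagrand.** If a vector has independent coordinates in $[-\ell,\ell]$, its distance from a convex set of probability at least $1/2$ exceeds $2\ell t$ with probability at most $2e^{-t^2/4}$.
- **Gaussian concentration.** A real $A$-Lipschitz function of a standard normal vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2A^2)}$.
- **Adapted sums.** Let $\xi_i\in[0,1]$ be adapted, with conditional means $\bar\xi_i$. Each of the following holds with probability at least $1-e^{-\lambda}$:
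$$
\sum\bar\xi_i\le2\sum\xi_i+2\lambda,\qquad \sum\xi_i\le2\sum\bar\xi_i+\lambda. \tag{5}
$$
These follow from Markov's inequality, since $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$ on $[0,1]$.

### A.1 Proof of Lemma 2.1

Until the final rescaling, all factors hidden by $\lesssim$ in this proof are powers of $\ell$. Replacing each node by one node of each type, with unused nodes set to zero, we may assume that the types are known.

**Discretization.** Let $B$ be the tensor-product cardinal B-spline of a fixed order exceeding $3+\max r$. Every $g$ with $\|g\|_{C^r}\le R$ has an expansion
$$
g(v)=\sum_{s\ge0}\sum_{l\in\mathbb Z^k}c_{s,l}B(2^sv-l),\qquad |c_{s,l}|\le C2^{-sr}.
$$
Indeed, spline quasi-interpolants at mesh $2^{-s}$ have uniform error $C2^{-sr}$, the spline spaces are nested, and their bases are stable in the maximum norm (DeVore and Popov, 1988).

Expand each $g_\nu$. Keep the levels with $2^{-sr}\ge\delta$, and the splines meeting a cube of side $C\ell$ that contains all possible node inputs when $|x|_\infty\le\ell$. Round all coefficients and matrix entries toward zero to multiples of $1/n$. Since the $g_\nu$ are Lipschitz, the resulting network $f^\circ$ satisfies $|f-f^\circ|\lesssim\delta$ on $|x|_\infty\le\ell$. Let $\theta$ range over all such rounded networks obeying the coefficient bounds.

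Call one level $s$ of one node a *piece*. There are $O(\ell)$ pieces. For a piece $g_i$ of type $(r,k)$, define its size $\tau_i\in[0,k/r]$ by $2^{sk}=\delta^{-\tau_i}$. It has $\lesssim\delta^{-\tau_i}$ coefficients, and
$$
\|g_i\|_\infty\lesssim\delta^{\tau_ir/k}\le\delta^{\tau_i/\rho},\quad
\|\nabla g_i\|_\infty\lesssim\delta^{\tau_i(r-1)/k},\quad
|\nabla g_i(v)-\nabla g_i(v')|\lesssim|v-v'|^{\min(r-1,1)}. \tag{6}
$$
The last bound follows from the bound $C2^{-s(r-1)}\min(1,2^s|v-v'|)$.

**Linearization.** Order the pieces by increasing size. For a vector $t$ with entries in $[0,1]$, let $f_t$ be the network in which piece $i$ is multiplied by $t_i$. If piece $i$ belongs to node $\nu$, the chain rule gives
$$
\partial_{t_i}f_t=\Gamma_\nu(t)\,g_i(v_\nu(t)).
$$
Here $\Gamma_\nu(t)$ is a polynomial, with bounded degree and coefficients, in the gradients of the later nodes at their inputs.

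Let $[\tau]$ denote the vector that retains exactly the pieces of size at most $\tau$. Write $t(i,u)=(1,\dots,1,u,0,\dots,0)$, with $u$ in position $i$. Then
$$
f^\circ=f_{[\kappa]}+\sum_{i:\tau_i>\kappa}\int_0^1\partial_{t_i}f_{t(i,u)}\,du. \tag{7}
$$

Fix a piece $i$ of type $(r,k)$ and size $\tau\in(\kappa,k/r]$. Put $\bar\tau=2\kappa-\tau$, which lies in $[0,\kappa)$. The vectors $t(i,u)$ and $[\bar\tau]$ differ only in pieces of size greater than $\bar\tau$. By (6) and induction over the nodes, their node inputs differ by $\lesssim\delta^{\bar\tau/\rho}$. Applying (6) again,
$$
\big|\partial_{t_i}f_{t(i,u)}-\partial_{t_i}f_{[\bar\tau]}\big|
\lesssim\delta^{\tau/\rho}\max_{(r',k')\in\mathcal P}\Big\{\delta^{\bar\tau\min(r'-1,1)/\rho}+\delta^{\bar\tau(r'-1)/k'}\Big\}+\delta^{\tau(r-1)/k+\bar\tau/\rho}.
$$
This is $\lesssim\delta$ provided that
$$
\text{(a)}\ \ \frac{\tau+\bar\tau\min(r'-1,1)}\rho\ge1,\qquad
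\text{(b)}\ \ \frac\tau\rho+\frac{\bar\tau(r'-1)}{k'}\ge1,\qquad
\text{(c)}\ \ \frac{\tau(r-1)}k+\frac{\bar\tau}\rho\ge1 .
$$

All three expressions are affine in $\tau$. We check (a) and (b) at the ends of $[\kappa,2\kappa]$, and (c) at the ends of $[\kappa,k/r]$.

At $\tau=2\kappa$, (a) and (b) reduce to $2\kappa\ge\rho$. At $\tau=\kappa$, (a) follows from $\kappa\ge\max(\rho/2,\rho/r')$. For (b) at $\tau=\kappa$, put $y=\rho/k'$. We need $(\kappa/\rho)\{1+(r'-1)y\}\ge1$.

- If $y\ge1$, use $\kappa/\rho\ge1/r'$.
- If $(r'-1)y\ge1$, use $\kappa/\rho\ge1/2$.
- Otherwise, use $\kappa/\rho\ge(1+y)/(2r'y)$ and
$$
(1+y)\{1+(r'-1)y\}-2r'y=(1-y)\{1-(r'-1)y\}\ge0 .
$$

Finally, (c) at $\tau=\kappa$ is an instance of (b), and at $\tau=k/r$ it reduces to $2\kappa\ge(k+\rho)/r$.

Writing $c_{i,l}$ for the coefficients of piece $i$, we conclude from (7) that $f$ is within $\lesssim\delta$ of
$$
f_{[\kappa]}+\sum_{i:\tau_i>\kappa}\sum_lc_{i,l}\,\Gamma_\nu([\bar\tau_i])\,B\big(2^sv_\nu([\bar\tau_i])-l\big), \tag{8}
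$$
where $\nu$ and $s$ are the node and level of piece $i$.

**Counting.** For each $i$, take the functions multiplying $c_{i,l}$ in (8) as one group of features. Order these groups by *decreasing* $\tau_i$, and append $f_{[\kappa]}$ as the last group. Extend the features to $\mathbb R^d$ by truncating each coordinate of $x$ to $[-\ell,\ell]$.

The groups up to that of piece $i$ depend only on the $A_\nu$, the $c_\nu$ and the pieces of size at most $\bar\tau_i$. Hence $D_i\lesssim\delta^{-\tau_i}$ and $\lambda_i\lesssim\delta^{-\bar\tau_i}$. For the last group, $D_I=1$ and $\lambda_I\lesssim\delta^{-\kappa}$. Therefore $\mathcal C\lesssim\delta^{-\kappa}\le n\delta^2$ and $D\lesssim\delta^{-\rho}\le n$.

The sum of the squared coefficients in (8) is
$$
\lesssim1+\sum_i\delta^{\tau_i(2r/k-1)}\lesssim1+\delta^{2-\rho}\le2n\delta^2 .
$$
The B-splines form a partition of unity, so the $\ell_1$ norm of the feature vector is at most a power of $\log n$. Dividing the features by $n^{2\eta}$ and multiplying the coefficients by $n^{2\eta}$ gives the first library.

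For the second, discretize at accuracy $\delta_0=n^{-1/(2+\rho)}$ and use the single feature $n^{-2\eta}f^\circ$. Then $\mathcal C\lesssim\delta_0^{-\rho}=n\delta_0^2$. ∎

### A.2 Proof of Lemma 3.2

Put $a_\theta=\min_\beta\{\int(f-\beta^{\mathsf T}\Phi_\theta)^2d\pi+|\beta|^2/m\}$. We first show that $\mathbb Ea_{\hat\theta}\lesssim\delta'^2$.

On the selection block write $\mathbf Y=\mathbf f+\epsilon$, and put $\lambda=\lambda_I$. Let $(\theta_0,\beta_0)$ be given by Definition 2. Since $\pi(|x|_\infty>\ell)$ is negligible, $\mathbb EQ_{\theta_0}(\mathbf f,\beta_0)\lesssim m\delta'^2$.

Dropping $\theta$ from the notation, we have $\mathbf\Phi^{\mathsf T}(\mathrm{Id}-H)=W$. Hence, for all $\beta$ and $\mathbf y$,
$$
Q(\mathbf Y,\beta+W\epsilon)=Q(\mathbf f,\beta)+2\mathbf f^{\mathsf T}(\mathrm{Id}-H)\epsilon+\epsilon^{\mathsf T}(\mathrm{Id}-H)\epsilon, \tag{9}
$$
$$
|(\mathrm{Id}-H)\mathbf f|^2\le\mathbf f^{\mathsf T}(\mathrm{Id}-H)\mathbf f\le Q(\mathbf f,\beta),\qquad Q(0,W\mathbf y)\le|\mathbf y|^2. \tag{10}
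$$
Also $H_{ii}\le1/2$, because $|\Phi|\le1$. Thus $m-\operatorname{tr}H\in[m/2,m]$.

**Noise bounds.** Given the design, the following hold for all $\theta$ simultaneously, with probability $1-O(1/n)$:

1. $2|\mathbf f^{\mathsf T}(\mathrm{Id}-H)\epsilon|\le Q(\mathbf f,\beta)/2+C\lambda$ for all $\beta$.
2. $\big|\epsilon^{\mathsf T}(\mathrm{Id}-H)\epsilon/(m-\operatorname{tr}H)-|\epsilon|^2/m\big|\le C\mathcal C/m$.
3. There is $\epsilon'=\epsilon'(\theta)$ with $|W\epsilon'|_\infty\le\ell$ and $|\epsilon-\epsilon'|^2\le C\ell^2\lambda$. Moreover, $|W_{\theta_0}\epsilon|_\infty\le\ell$.

The first follows from the sub-Gaussian tail bound, a union bound and (10).

For the second, let $H^{(i)}$ be the hat matrix of the first $i$ groups, with $H^{(0)}=0$. Since $\mathrm{Id}-H=(\mathrm{Id}+\mathbf\Phi\mathbf\Phi^{\mathsf T})^{-1}$, the difference $H^{(i)}-H^{(i-1)}$ has rank at most $D_i$ and norm at most one. It takes at most $N_i$ values as $\theta$ varies. Applying Hanson–Wright to each difference gives $|\epsilon^{\mathsf T}H\epsilon-\sigma^2\operatorname{tr}H|\le C\mathcal C$. It also gives $\big||\epsilon|^2-m\sigma^2\big|\le C\sqrt{m\ell}$. The difference in item 2, multiplied by $m-\operatorname{tr}H$, equals
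$$
-(\epsilon^{\mathsf T}H\epsilon-\sigma^2\operatorname{tr}H)+\frac{\operatorname{tr}H}m(|\epsilon|^2-m\sigma^2).
$$
This is $O(\mathcal C)$, since $\operatorname{tr}H\le\sqrt{Dm}$ and $\sqrt{D\ell}\le\mathcal C$.

For the third, the rows of $W$ have norm at most one. So for each $\theta$, the convex set $\{\mathbf y:|W\mathbf y|_\infty\le\ell\}$ contains $\epsilon$ except with negligible probability. Condition on $|\epsilon|_\infty\le\ell$, which also fails with negligible probability, and apply Talagrand's inequality with a union bound.

**Empirical approximation.** Let $\hat\beta$ attain the inner minimum in (2) at $\hat\theta$. Compare it with $\beta_0+W_{\theta_0}\epsilon$, which is feasible at $\theta_0$. By (9) and items 1 and 2,
$$
Q_{\hat\theta}(\mathbf f,\hat\beta-W_{\hat\theta}\epsilon)\le C\{Q_{\theta_0}(\mathbf f,\beta_0)+\mathcal C\}.
$$
Now replace $\epsilon$ by $\epsilon'(\hat\theta)$. Since $\sqrt Q$ is a seminorm, (10) and item 3 give
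$$
\min_{|\beta|_\infty\le2T}Q_{\hat\theta}(\mathbf f,\beta)\lesssim Q_{\theta_0}(\mathbf f,\beta_0)+\mathcal C. \tag{11}
$$

**Population approximation.** Fix $\theta$. Let $\mathcal Q_i$ be the minimum of $Q_\theta(\mathbf f,\beta)$ over $|\beta|_\infty\le2T$ when only the first $i$ design points $x_1,\dots,x_i$ are used. Let $\beta^{(i)}$ be the minimizer, and put $e_i=f(x_i)-\Phi_\theta(x_i)^{\mathsf T}\beta^{(i-1)}$. By strong convexity and $|\Phi_\theta|\le1$,
$$
\mathcal Q_i-\mathcal Q_{i-1}\ge\min_\beta\big\{|\beta-\beta^{(i-1)}|^2+(f(x_i)-\Phi_\theta(x_i)^{\mathsf T}\beta)^2\big\}\ge e_i^2/2 .
$$
Also $|e_i|\le3T$ and $|\beta^{(i-1)}|^2\le\mathcal Q_m$. Apply (5) to $e_i^2/(9T^2)$ and take a union bound. With probability at least $1-1/n$, every $\theta$ satisfies
$$
ma_\theta\le\sum_{i=1}^m\int(f-\Phi_\theta^{\mathsf T}\beta^{(i-1)})^2d\pi+\mathcal Q_m\le5\mathcal Q_m+18T^2\lambda .
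$$
Combining this with (11), and using $a_\theta\le\|f\|_\infty^2$ on the exceptional event, gives $\mathbb Ea_{\hat\theta}\lesssim\delta'^2$.

**The refit.** Condition on $\hat\theta$. Append an independent point $x\sim\pi$ to the design of the fresh block, and let $H^+$ and $\mathbf f^+$ refer to the enlarged design. Put $\psi=\Phi(x)^{\mathsf T}(\mathbf\Phi^{\mathsf T}\mathbf\Phi+\mathrm{Id})^{-1}\Phi(x)$. Then $|w(x)|^2\le\psi\le n^{-2\eta}$. The Sherman–Morrison formula gives
$$
H^+_{m+1,m+1}=\frac\psi{1+\psi},\qquad b(x)=-(1+\psi)\big((\mathrm{Id}-H^+)\mathbf f^+\big)_{m+1}.
$$
By exchangeability and (10), $\mathbb Eb(x)^2\le4a_{\hat\theta}$ and $\mathbb E\psi\le2\mathbb E\operatorname{tr}H^+/(m+1)\le2D/m$. ∎

### A.3 Proof of Theorem 3.3

We repeatedly use Taylor's formula in $L^1$. For a random variable $e$ and an integer $s\ge1$,
$$
\Big\|\mathbb Eg(\cdot-e)-\sum_{i<s}\frac{\mathbb E(-e)^i}{i!}g^{(i)}\Big\|_1\le\mathbb E|e|^s\,\|g^{(s)}\|_1. \tag{12}
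$$

**Estimation of the innovation law.** Given $\tilde f$, its residuals are i.i.d. copies of $\epsilon+\zeta$, where $\zeta=(f-\tilde f)(X)$ is bounded and independent of $\epsilon$. The mean correction and Lemma 3.2 give
$$
\mathbb E\big|\mathbb E(\zeta\mid\tilde f)\big|\le Cm^{-1/2}\lesssim\delta,\qquad \mathbb E\zeta^2\lesssim n^{-2/(2+\rho)}\le\delta .
$$
The last inequality uses $\gamma\le2/(4+\rho)$. By (12) with $s=2$, each derivative of the residual density is within expected $L^1$ distance $\lesssim\delta$ of the corresponding derivative of $p$. Each moment of the residuals is likewise within $\lesssim\delta$ of that of $\epsilon$, in expectation.

Let $h_0$ be the bandwidth and $i<S$. The $L^1$ smoothing bias of $\hat p^{(i)}$ is $O(1/n)$. By Cauchy–Schwarz with weight $1+y^2$, its expected stochastic $L^1$ error is at most $C(mh_0^{2i+1})^{-1/2}\lesssim\delta$. The true cumulants $\chi_i$ are polynomials in the moments. Thus
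$$
\Delta=\min\Big\{1,\ \sum_{i<S}\|\hat p^{(i)}-p^{(i)}\|_1+\sum_{2\le i<S}|\hat\chi_i-\chi_i|\Big\}
\quad\text{satisfies}\quad\mathbb E\Delta\lesssim\delta .
$$

**One transition.** Fix $w$ with $|w|\le n^{-\eta}$ and put $e=\sum_lw_l\epsilon_l$. Define $c_i$ and $p_w$ by (3) with the true density and cumulants. Then $c_0=1$, $|c_i|\le C|w|^i$ and $\mathbb E|e|^i\le C|w|^i$.

The polynomial $\sum_{i<S}c_it^i$ is the inverse of $\mathbb E\exp(-te)$ modulo $t^S$. Therefore (12) gives
$$
\|\mathbb Ep_w(\cdot-e)-p\|_1\le C|w|^S\le C/n .
$$
Write $p_w=p(1+y)$, where $y=\sum_{1\le i<S}c_ip^{(i)}/p$. The negative part of $1+y$ is at most $|y|^S$. By A2, the negative part of $p_w$ has mass at most $C/n$.

When $\Delta<1$, we have $\|\hat p_w-p_w\|_1\le C\Delta$. Since $\int\hat p_w=1$, its normalized positive part is within $C(\Delta+1/n)$ of $p_w$. Hence the law of a bootstrap transition from $x$, averaged over the innovations of its refit, is within total variation distance
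$$
C\{|b(x)|+\Delta+1/n\} \tag{13}
$$
of the true transition. This bound is trivial when $\Delta=1$.

**Paths and intervals.** Condition on $\hat\theta$, the estimates of the innovation law, and the designs of all refits. Each step uses fresh innovations, so the bootstrap paths are Markov chains, independent given $X_n$.

Couple each path step by step with a true continuation. The state of a true continuation has law $\pi$ at every step. By (13) and Lemma 3.2, the probability that any coupling fails is at most
$$
CMj\Big(\mathbb E\!\int|b|\,d\pi+\mathbb E\Delta+1/n\Big)\lesssim\delta .
$$
This proves the first assertion.

The coverage given $\mathcal D_n$ is a bounded function of $X_n$, the paths and $V$. With true continuations in place of the paths, it is the difference between the $(M+1-K)$-th and $K$-th of $M$ uniform order statistics. That difference is independent of $X_n$, has mean $1-2\mathbb EK/(M+1)=1-\alpha$, and tends to $1-\alpha$ in probability. The total variation bound now gives the remaining assertions. ∎

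### A.4 Proof of Theorem 3.4

Put $u_s=t_s^2/v^2$. Since every weight vector satisfies $|w|^2/v^2\le n^{-\eta}$, system (4) reads
$$
\sum_su_s^i\{1+o(1)\}=\sum_ss^i+o(1),\qquad i=1,\dots,S,
$$
uniformly in the weights. The limiting Jacobian at $u_s=s$ is $(is^{i-1})_{i,s}$, a rescaled Vandermonde matrix. The implicit function theorem gives a nearby solution that depends continuously on the weights.

Condition on $\hat\theta$ and all design points, including $X_n$. The error of $\hat Y_{n+1}$ and the $M$ calibration errors are then independent. Each has the form $\epsilon-e-\bar b$. Here $\bar b=b_0(x)-\sum_st_sb_s(x_s)$ satisfies $\mathbb E\bar b^2\lesssim\delta^2$ by Lemma 3.2, and $e$ is a linear combination of innovations independent of $\epsilon$.

By (4) and symmetry, $e$ has the same cumulants up to order $2S+1$ as $e^\circ=v\sum_{s\le S}\sqrt s\,\epsilon_s$. By (12), the density of $\epsilon-e$ is within $Cv^{2S+2}\le C/n$ in $L^1$ of the density $p^\circ$ of $\epsilon-e^\circ$.

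The density $p^\circ$ is symmetric and non-random. Hence $|\epsilon-e^\circ-\bar b|$ has density $p^\circ(y+\bar b)+p^\circ(y-\bar b)$ on $y>0$. This is within $\bar b^2\|p''\|_1$ of $2p^\circ$ in $L^1$.

It follows that, except with probability $\lesssim\delta^2$, the $M+1$ absolute errors can be coupled with continuous i.i.d. variables independent of $X_n$. For those variables, the coverage given $X_n$ is exactly
$$
\frac{\mathbb E\lfloor(M+1)(1-\alpha)+V\rfloor}{M+1}=1-\alpha .
$$
Thus $\operatorname{Err}(\mathcal I_n)\lesssim\delta^2$.

Finally, $\hat Y_{n+1}-f(X_n)\to0$, and $\hat q$ tends to the $(1-\alpha)$-quantile of $|\epsilon|$. Both limits hold in probability, uniformly in $f$. This proves validity. ∎

### A.5 Proof of Theorem 3.1

Part (i) follows from Theorems 3.3 and 3.4 by taking $\eta$ small. We prove part (ii) by placing a small oscillation, with an unpredictable phase, inside $f$. In this proof $\eta>0$ is chosen anew, and $\mu$ denotes a standard normal law of the appropriate dimension.

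**Step 1: the prior.** Fix $(r_0,k_0)\in\mathcal P$ with $k_0/r_0=\rho$, and fix $\gamma'$ with $\gamma<\gamma'<\min(\gamma+\varepsilon/2,1/2)$. There are two cases.

- *Case I: $\gamma=1/\rho$.* Take $(r,k)=(r_0,k_0)$ and $J=0$.
- *Case II: $\gamma<1/\rho$.* Require also $\gamma'<1/\rho$. Take $(r,k)$ attaining the maximum that defines $\kappa$, and $J=\lceil5/\eta\rceil$.

Put $h=n^{-\gamma'/r}$ and $a=h^r/\ell^2$. Let $\mathcal W=\ell\mathbb Z^k\cap[2/h,3/h]^k$, and $D=|\mathcal W|\asymp(h\ell)^{-k}$. Define
$$
z(v)=\frac a{\sqrt D}\sum_{\omega\in\mathcal W}\xi_\omega e^{\mathrm i\omega\cdot v},\qquad g=\operatorname{Re}z,\qquad \mathcal K(v)=\frac1D\sum_{\omega\in\mathcal W}e^{\mathrm i\omega\cdot v},
$$
where the real and imaginary parts of the $\xi_\omega$ are independent standard normals. Then $\mathbb Ez(v)g(v')=a^2\mathcal K(v-v')$. Distinct frequencies are at least $\ell$ apart. So for any normal vector $V$ with covariance $\mathrm{Id}$ or $2\,\mathrm{Id}$,
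$$
\mathbb E|\mathcal K(V)|^2\le1/D+e^{-\ell^2/2}\le2/D. \tag{14}
$$

Let $h_1=(h\ell^3)^{1/r_0}$. With independent standard normal $\zeta_{i,l}$, define on $\mathbb R^{k_0}$
$$
u_i(y)=h\ell\sum_{|l|_\infty\le2\ell/h_1}\zeta_{i,l}B(y/h_1-l),\qquad i=1,\dots,J .
$$
Put $d'=k+Jk_0$. Split the last $Jk_0$ coordinates of $y\in\mathbb R^{d'}$ into $J$ groups, and let $u(y)$ be the sum of the $u_i$ evaluated on these groups. Set
$$
v(y)=(y_1+u(y),y_2,\dots,y_k),\qquad Z=z\circ v,\qquad G=\operatorname{Re}Z .
$$

Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose a smooth, compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. The random mean function is
$$
f(x)=A(x)\{\lambda+G(x_j,\dots,x_{j+d'-1})\},
$$
where

- for $j=1$: $\lambda=0$ and $A(x)=c_0\psi(x_{j+d'})$;
- for $j\ge2$: $\lambda=1$ and $A(x)=c_0\psi(x_{j+d'})\chi(x_{j-1}/\ell)$.

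The constant $c_0>0$ is small, and in particular $|A|\le1$. We take $d\ge2d'+j$ and $q\ge J+8$.

Let $\Omega$ be the event that $\|z\|_\infty\le a\ell$ and all $|\zeta_{i,l}|\le\ell$. By Bernstein's inequality for trigonometric polynomials, $\|z\|_\infty$ is at most twice its maximum on a grid of polynomial size. Hence $\mathbb P(\Omega^c)$ is negligible.

On $\Omega$, both $\|g\|_{C^r}$ and $\|u_i\|_{C^{r_0}}$ are $O(1/\ell)$. A small multiple of a product of two bounded quantities is computed by two smooth univariate nodes, using $4st=(s+t)^2-(s-t)^2$. Thus $f\in\mathcal F$ on $\Omega$.

Start the series at $X_0=0$, run it to time $N=2n$, and apply the interval to the last $n$ observations. On $\Omega$, their law is within negligible total variation distance of the stationary law. Put $\mathcal G=\sigma(Y_1,\dots,Y_{N-d'})$.

Call $F=Z^b\bar Z^{b'}$ *unbalanced* if $b\ne b'$ and $b+b'\le4$. Steps 2 and 3 show that every unbalanced $F$ satisfies
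$$
\mathbb E\int\big|\mathbb E[F(y)\mid\mathcal G]\big|\,d\mu(y)\le
\begin{cases}n^{-\eta}a^2,&b+b'=1,\\ n^{-\eta}a^4,&b+b'\ge2.\end{cases} \tag{15}
$$

Both steps use Gaussian conjugacy. Given $u$, the observations satisfy $Y_t-\lambda A_t=A_tg(V_t)+\epsilon_t$, where $A_t$ and $V_t$ are functions of $X_{t-1}$. The likelihood in $\xi$ is that of a linear regression, so the posterior is Gaussian. The usual conditioning formula bounds the reduction in the total variance of $z(v)$ by
$$
a^4\sum_t|\mathcal K(v-V_t)|^2. \tag{16}
$$

**Step 2: proof of (15) in Case I.** Here $u=0$, and $D\ge n^{1+3\eta}$ for small $\eta$. Write $Z(y)=Z_0+Z_1$, where $Z_0$ is the posterior mean. Given $\mathcal G$, let $Z_2$ be an independent centered Gaussian variable whose covariance is the prior covariance minus the posterior covariance.

Then $Z_1+Z_2$ has the prior law, which is invariant under rotation. Its unbalanced moments therefore vanish. Averaging over $y\sim\mu$ and using (14) and (16),
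$$
\mathbb E|Z_0|^2=\mathbb E|Z_2|^2\le4a^4n/D\le4a^4n^{-3\eta}.
$$
This proves (15) in degree one. In degree two, use $\mathbb E[Z^2\mid\mathcal G]=Z_0^2-\mathbb E[Z_2^2\mid\mathcal G]$.

In degrees three and four, compare the monomial at $Z_1+Z_0$ and at $Z_1+Z_2$. All three variables are $O(a)$ in every $L^s$. By Cauchy–Schwarz, the expected absolute difference is at most $Ca^2(\mathbb E|Z_0-Z_2|^2)^{1/2}\le Ca^4n^{-3\eta/2}$.

**Step 3: proof of (15) in Case II.** We first bound the information that the data contain about $u$. Given $u$ and $Y_1,\dots,Y_t$, let $\bar g_t(v)$ and $a^2-s_t(v)$ be the posterior mean and variance of $g(v)$.

Given $(\xi,u)\in\Omega$ and the past up to $d$ steps earlier, the density of $X_t$ is at most $C$ times that of $N(0,2\,\mathrm{Id})$, because $f$ is bounded. By (14), the corresponding conditional mean of each term $|\mathcal K(v-V_t)|^2$ is at most $C/D$.

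Apply (5) in each residue class of $t$ modulo $d$, bounding the first $d$ terms by one. Then take a union bound over a fine grid of polynomial size in one period of $\mathcal K$. By (16), except with negligible probability,
$$
\sup_{t,v}s_t(v)\le\bar s:=\min\{a^2,\ Ca^4(n/D+\ell^2)\}.
$$

For fixed $v$, the martingale $\bar g_t(v)$ has conditionally Gaussian increments and predictable variation $s_t(v)$. The exponential martingale inequality gives
$$
\mathbb P\big(|\bar g_t(v)|>\ell\sqrt{\bar s},\ s_t(v)\le\bar s\big)\le2e^{-\ell^2/2}.
$$
A union bound and Bernstein's inequality yield $\sup_{t,v}|\bar g_t(v)|\le2\ell\sqrt{\bar s}$, except with negligible probability.

Let $\mathcal L_u$ be the likelihood ratio on $\mathcal G$ of the law given $u$, relative to the law with transitions $N(\lambda A_t,1+a^2A_t^2)$. This reference law does not depend on $u$. Write $\bar g=\bar g_{t-1}(V_t)$, $s=s_{t-1}(V_t)$ and $\sigma_t^2=1+a^2A_t^2$. Under the law given $u$, the $t$-th factor of $\mathcal L_u$ has conditional mean
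$$
\Big(1-\frac{A_t^4s^2}{\sigma_t^4}\Big)^{-1/2}\exp\Big(\frac{A_t^2\bar g^2}{\sigma_t^2+A_t^2s}\Big)\le\exp(\bar g^2+s^2).
$$
Hence $\mathcal L_u\exp\{-\sum_t(\bar g^2+s^2)\}$ has mean at most one. With $\Lambda=C\ell^2n\bar s$, Markov's inequality gives
$$
\mathbb P(\mathcal L_u>n^{10}e^\Lambda)\le2n^{-10}. \tag{17}
$$

We compare $\Lambda$ with $h^{-\rho}=n^{\gamma'\rho/r}$, using $\gamma'>1/(2+\kappa)$.

- If $k\le\rho$, then $\kappa=\rho/r$. Up to logarithms, $\Lambda\le n^{1-2\gamma'}$, and $1-2\gamma'<\gamma'\rho/r$.
- If $k>\rho$, then $2\kappa=(k+\rho)/r$. Since $D\le n$, up to logarithms $\Lambda\le n^{2-4\gamma'-\gamma'k/r}$. This exponent is also less than $\gamma'\rho/r$.

Neither comparison depends on $J$. We can therefore choose $\eta\in(0,1/4)$ so that, for large $n$,
$$
1+\Lambda\le n^{-3\eta}h^{-\rho}. \tag{18}
$$

Next, for two realizations $u,u'$ and $\omega\in\ell\mathbb Z\cap[1/h,12/h]$, put
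$$
\mathcal O_\omega(u,u')=\prod_{i=1}^J\int e^{\mathrm i\omega(u_i-u_i')}\,d\mu .
$$
Call the pair *aligned* if $\max_\omega|\mathcal O_\omega|>n^{-5}$. Fix $u'$ and draw $u$ from the prior.

For $|y|_\infty\le\ell$, the normal variable $u_i(y)$ has variance at least $ch^2\ell^2$. Hence each factor of $\mathcal O_\omega$ has negligible mean. As a function of the $\zeta_{i,l}$, each factor has Lipschitz constant at most
$$
12\ell\Big\{\sum_l\Big(\int B(y/h_1-l)\,d\mu\Big)^2\Big\}^{1/2}\le C\ell h_1^{k_0/2}.
$$
Alignment requires some factor to exceed $n^{-\eta}$ in modulus. By Gaussian concentration, its prior probability is at most
$$
n^C\exp\{-cn^{-2\eta}(h\ell^3)^{-\rho}/\ell^2\}. \tag{19}
$$

Now let $(\xi',u')$ be a posterior draw, independent of $(\xi,u)$ given $\mathcal G$. Under the reference law the data, and hence $u'$, are independent of $u$. By a change of measure and (17), the probability that $(u,u')$ is aligned is at most $2n^{-10}$ plus $n^{10}e^\Lambda$ times (19). By (18), it is at most $3n^{-10}$.

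By conjugation we may assume $b>b'$. Then $F=\sum_\omega c_\omega e^{\mathrm i\omega\cdot v(y)}$, with polynomially many frequencies $\omega\in\ell\mathbb Z^k$, all satisfying $1/h\le\omega_1\le12/h$. Parseval's identity gives $\mathbb E|c|^4\le1$ for large $n$. Let $F'$ and $c'$ correspond to the posterior draw.

In $\int F\bar F'\,d\mu$, integrate first over $y_1,\dots,y_k$. Terms with different frequencies acquire a factor at most $e^{-\ell^2/2}$. Terms with equal frequencies leave $\mathcal O_{\omega_1}(u,u')$. Consequently,
$$
\mathbb E\int\big|\mathbb E[F\mid\mathcal G]\big|^2d\mu
=\mathbb E\int F\bar F'\,d\mu
\le\mathbb E\Big[|c||c'|\max_\omega|\mathcal O_\omega|\Big]+\text{negligible}\le Cn^{-5}.
$$
Since $a^4\ge n^{-2}$ for large $n$, this proves (15).

**Step 4: from phases to coverage.** Define the event
$$
\mathcal E=\{Y_{N-d'}\ge1,\ \ Y_{N-d'-i}\le0\text{ for }1\le i<j+d'\}.
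$$
It belongs to $\mathcal G$ and is determined by $X_N$. Its probability given $(\xi,u)\in\Omega$ is at least $c$.

On $\mathcal E$, the factor $\psi$ vanishes at times $N-d'+1,\dots,N+j-1$ and equals one at time $N+j$. The observations at the former times are thus independent standard normals. In particular, $y=(Y_N,\dots,Y_{N-d'+1})$ has law $\mu$, and $(y,L,U)$ is independent of $(\xi,u)$ given $\mathcal G$. From now on, evaluate $Z$ and $G$ at $y$. It follows that (15) also bounds $|\mathbb E[\mathbf 1_{\mathcal E}F\,\Theta]|$ for any function $\Theta$ of $(L,U)$ with $|\Theta|\le1$.

Let $\mathcal N$ and $\varphi$ be the standard normal distribution function and density. On $\mathcal E$, the coverage given $(\xi,u)$, the data and the randomization is $\Psi(G)$, up to a negligible error, where
$$
\Psi(t)=\begin{cases}
\mathcal N(U-c_0t)-\mathcal N(L-c_0t),&j=1,\\[2pt]
\mathcal N(U/\sigma(t))-\mathcal N(L/\sigma(t)),&j\ge2,
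\end{cases}
\qquad \sigma(t)^2=1+\frac{c_0^2(1+t)^2}{\ell^2}.
$$
For $j\ge2$ this holds because $Y_{N+j}=c_0(1+G)Y_{N+1}/\ell+\epsilon_{N+j}$ unless $|Y_{N+1}|>\ell$. Thus the hidden oscillation changes the location of the one-step law, but the scale of the multi-step law.

The first three derivatives of $\Psi$ are bounded uniformly in $L$ and $U$. By validity, $\mathbf 1_{\mathcal E}\{\Psi(0)-(1-\alpha)\}\to0$ in probability. Since $0<\alpha<1/2$, we have $L\le-c$, $U\ge c$ and $\min(|L|,U)\le C$ on $\mathcal E$, outside an event of probability $o(1)$. There,
$$
\Psi''(0)=-c_0^2\{U\varphi(U)-L\varphi(L)\}\le-c\quad(j=1),\qquad
\Psi'(0)\le-c/\ell^2\quad(j\ge2).
$$
For $j\ge2$ we also have $|\Psi'(0)|\le C/\ell^2$ always.

Moreover, $\mathbb E\mathbf 1_{\mathcal E}G^2\ge ca^2$ and $\mathbb E\mathbf 1_{\mathcal E}|Z|^4\ge ca^4$, while $\mathbb E\mathbf 1_{\mathcal E}|Z|^s\le C_sa^s$ for every $s$. By Cauchy–Schwarz, the exceptional event is therefore of smaller order in the two estimates below.

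*Horizon $j\ge2$.* Taylor's formula and (15) give
$$
\mathbb E\big[\mathbf 1_{\mathcal E}G\{\Psi(G)-(1-\alpha)\}\big]
=\mathbb E\big[\mathbf 1_{\mathcal E}\Psi'(0)G^2\big]+O(n^{-\eta}a^2+a^3)\le-ca^2/\ell^2 .
$$
The multiplier $\mathbf 1_{\mathcal E}G$ is a function of $(\xi,u,X_N)$, bounded by $a\ell$ on $\Omega$. Conditioning on these variables bounds the absolute value of the left side by $a\ell\operatorname{Err}(\mathcal I_n)$ plus a negligible term. Hence $\operatorname{Err}(\mathcal I_n)\ge ca/\ell^3$.

*Horizon $j=1$.* Use the multiplier $\mathbf 1_{\mathcal E}\operatorname{Re}(Z^2)$. Each of
$$
\operatorname{Re}(Z^2),\qquad G\operatorname{Re}(Z^2),\qquad G^2\operatorname{Re}(Z^2)-|Z|^4/4
$$
is a linear combination of unbalanced monomials of degree at least two. Taylor's formula and (15) give
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{Re}(Z^2)\{\Psi(G)-(1-\alpha)\}\big]
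=\tfrac18\mathbb E\big[\mathbf 1_{\mathcal E}\Psi''(0)|Z|^4\big]+O(n^{-\eta}a^4+a^5)\le-ca^4 .
$$
This multiplier is bounded by $a^2\ell^2$ on $\Omega$, so the same conditioning gives $\operatorname{Err}(\mathcal I_n)\ge ca^2/\ell^2$.

Since $a=n^{-\gamma'}/\ell^2$ and $\gamma'<\gamma+\varepsilon/2$, part (ii) follows with $d_0=\max(2d'+j,\ J+8)$. ∎
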